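# Recovering a Policy from its Improvement Sequence

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy Iteration (PI) solves a Markov Decision Problem (MDP) by repeatedly switching to improving actions. While analysing randomised PI, Taraviya and Kalyanakrishnan [2019] showed that in an $n$-state, $k$-action MDP, each sequence $d\in\{0,\dots,k-1\}^n$ belongs to exactly one policy: the one with $d_s$ improving actions at each state $s$. Their proof does not find this policy. We ask how hard it is to find. In the worst case the problem includes turn-based stochastic games, for which no polynomial-time algorithm is known.

We show that for *every* MDP the problem is easy on average. If $d$ is uniformly random, then $kn^2/2$ iterations suffice in expectation, whatever the rewards, transitions and discount factor. A second algorithm succeeds with probability $1-\delta$ in $\mathrm{poly}(n,\log k,1/\delta)$ iterations. In particular, every 2-action stochastic game can be solved in expected strongly polynomial time once its states are dealt to the players by fair coins. We prove that this consequence is sharp in two ways. With three actions, or with coins of bias $n^{-1/2+c}$ for any fixed $c>0$, randomly dealt games are as hard as arbitrary ones.

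## 1 Introduction

Markov Decision Problems (MDPs) [Puterman, 1994] model an agent that acts repeatedly in a random environment. Taking action $a\in A$ in state $s\in S$ earns an expected reward $R(s,a)$ and leads to state $s'$ with probability $P(s,a,s')$. A *policy* $\pi:S\to A$ fixes one action for each state. Its *value* $V^\pi(s)$ is the expected sum of rewards from $s$, discounted by a factor $\gamma\in[0,1)$ per step.

Policy Iteration (PI) [Howard, 1960] evaluates a policy, lists the actions that improve on it, and switches to some of them. Counting these actions at each state gives the *improvement sequence* of the policy. Taraviya and Kalyanakrishnan [2019] proved that different policies have different sequences. There are $k^n$ policies and $k^n$ sequences, so the correspondence is a bijection. They use it to count the policies at which randomised PI has few choices.

One policy evaluation computes this bijection. Can it also be *inverted* efficiently? Inverting it at the all-zero sequence is MDP planning, and inverting it at certain other sequences amounts to solving two-player games. It is therefore conceivable that some MDP makes almost every sequence hard to invert. We show that no such MDP exists. We also show that small changes to the distribution of the sequence restore the full difficulty of games.

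Section 2 formalises the problem, and Section 3 reviews earlier work. We give our algorithms in Section 4 and apply them to games in Section 5. Section 6 contains the hardness results, and Section 7 concludes.

## 2 Policies and Improvement Sequences

Let $S=\{1,\dots,n\}$ and $A=\{0,\dots,k-1\}$, with $k\ge2$. We shall also meet MDPs in which state $s$ has its own number $k_s\ge1$ of actions. Everything up to Lemma 6 applies to these unchanged. For $v\in\mathbb R^S$, write
$$Q_v(s,a)=R(s,a)+\gamma\sum_{s'}P(s,a,s')v(s').$$
Then $V^\pi$ is the unique solution of $v(s)=Q_v(s,\pi(s))$, $s\in S$. Following Taraviya and Kalyanakrishnan, the set $T^\pi(s)$ of *improving actions* contains $a$ if $Q_{V^\pi}(s,a)>V^\pi(s)$, or if these are equal and $a<\pi(s)$. The improvement sequence of $\pi$ is $D(\pi)=(|T^\pi(s)|)_{s\in S}$.

For a sequence $d$, let $(F_dv)(s)$ be the $(d_s+1)$-th largest of the numbers $Q_v(s,a)$, counted with multiplicity. Order statistics are 1-Lipschitz in the maximum norm, so $F_d$ is a $\gamma$-contraction. Let $V_d$ be its fixed point. We need the known bijection in the following form.

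**Lemma 1.** *At each state $s$, list the actions by decreasing $Q_{V_d}(s,\cdot)$, breaking ties by increasing index. The policy $\pi$ that takes the $(d_s+1)$-th action of each list is the only policy with $D(\pi)=d$, and $V^\pi=V_d$.*

*Proof.* This policy satisfies $V_d(s)=Q_{V_d}(s,\pi(s))$, so $V^\pi=V_d$. Its improving actions are those listed before $\pi(s)$, so $D(\pi)=d$. Conversely, if $D(\pi')=d$, then $\pi'(s)$ has position $d_s+1$ in the list formed from $V^{\pi'}$. Hence $V^{\pi'}=F_dV^{\pi'}$, which gives $V^{\pi'}=V_d$ and $\pi'=\pi$. □

If every $d_s$ is $0$ or $k-1$, then $v=F_dv$ is the equation of a *turn-based stochastic game* [Shapley, 1953]. The player Max owns the states with $d_s=0$, and Min owns the others. The value of the game is $V_d$, and $D^{-1}(d)$ gives optimal strategies for both players.

As is usual for PI, we count *iterations*. Each evaluates one policy, possibly with the value of one state left as a parameter, and uses $\mathrm{poly}(n,k)$ arithmetic operations and comparisons.

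## 3 Related Work and Contributions

**The bijection.** For $k=2$, the bijection goes back to Mansour and Singh [1999] and Szabó and Welzl [2001]. For unique sink orientations of grids, it appears as the bijectivity of the "refined index" [Gärtner *et al.*, 2008]. We know of no earlier study of the cost of inverting it at a general sequence.

**Worst-case bounds for games.** A recent preprint gives a quasipolynomial bound, in the bit length of the input, for turn-based stochastic mean-payoff games [OpenAI, 2026]. The known bounds that do not depend on the numerical data are subexponential. For two actions, Hansen and Zwick [2026] obtain $e^{\sqrt{(2+o(1))n}}$ expected strategy evaluations.

**Random games.** Allamigeon *et al.* [2014] solve deterministic mean-payoff games in polynomial time on average, for distributions that are invariant under certain arc reversals. Loff and Skomra [2026] analyse deterministic games with randomly perturbed payoffs. Bahmani *et al.* [2026] fix the graph and assign only the owners at random, as we do. They estimate the probability that Max wins, for any out-degrees and coin biases. Their scheme is efficient if the number of parity colours is bounded or the weights are written in unary.

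**Sign-invariant pivoting.** The closest work in technique is the average-case analysis of parametric pivoting by Haimovich [1983], Todd [1986] and Adler *et al.* [1987]. Lemma 6 adapts their way of counting pivots. The link is direct when $k=2$. A 2-action game is a linear complementarity problem $(M,q)$ [Jurdziński and Savani, 2008], and changing owners replaces it by $(EME,Eq)$ for a diagonal sign matrix $E$. Todd proves a quadratic expected bound for nondegenerate problems with this symmetry. Thus the nondegenerate 2-action case of our $O(kn^2)$ bound can also be derived from his theorem, although we have not seen this noted. Pivoting through a game one state at a time is studied by Fearnley *et al.* [2010]. Our use of sampling is in the spirit of Floyd and Rivest [1975] and Clarkson [1995].

**Our contributions.** (1) For every MDP and every $k$, we invert the bijection at a uniformly random sequence in at most $kn^2/2$ expected iterations (Theorem 7). (2) Allowing a small failure probability, we make the number of iterations polynomial in $n\log k$, the number of bits in the sequence (Theorem 9). (3) We deduce that 2-action games with nearly fair random owners are solvable in polynomial time, with no restriction on colours, weights or transition probabilities (Corollary 10). (4) We prove that a third action, or a bias of $n^{-1/2+c}$, makes such games as hard as the worst case (Theorem 15).

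## 4 Upper Bounds

Our basic operation changes one entry of the improvement sequence and preserves all the others. To define it, fix a state $s$ and a number $u$. Let $M_{s,u}$ be the MDP in which $s$ is made absorbing, with value $u$.

For a policy $\sigma$ on $S\setminus\{s\}$, let $W^\sigma(u)\in\mathbb R^S$ be its value function in $M_{s,u}$. Each coordinate is affine in $u$, with slope in $[0,1]$. For each pair $(t,a)$ not used by $\sigma$, including every pair with $t=s$, define the affine function
$$g^\sigma_{t,a}(u)=Q_{W^\sigma(u)}(t,a)-W^\sigma(u)(t).$$

**Definition 2.** *An MDP is generic if, for every $s$ and $\sigma$, none of the functions $g^\sigma_{t,a}$ is identically zero and no two of them share a root.*

**Lemma 3.** *An inversion algorithm for generic MDPs that accesses rewards only through signs of linear forms extends to all MDPs, with the same bounds on iterations.*

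*Proof.* Add $\varepsilon^i$ to the reward of the $i$-th state-action pair. The slope of $g^\sigma_{t,a}$ is unchanged. Its constant term becomes a polynomial in $\varepsilon$ that contains the power belonging to $(t,a)$, and no power belonging to another unused pair. Hence the MDP is generic for all small $\varepsilon>0$. We treat $\varepsilon$ symbolically and determine signs lexicographically, at a cost of $\mathrm{poly}(n,k)$ operations per iteration.

The value function of the returned policy $\pi$ solves the perturbed equation $v=F_dv$ for all small $\varepsilon$. Letting $\varepsilon\to0$ gives $V^\pi=V_d$, and Lemma 1 then yields $D^{-1}(d)$. □

Our algorithms are of this kind, so we assume that the MDP is generic.

### 4.1 Sliding

Fix $s$ and a sequence $e$ of counts for the states other than $s$. The functions $g^\sigma_{t,a}$ have finitely many roots in total. Between consecutive roots, Lemma 1 shows that a single policy $\sigma$ has sequence $e$ in $M_{s,u}$. The next lemma describes how this policy changes.

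**Lemma 4.** *Suppose that $\sigma$ has sequence $e$ immediately on one side of $\bar u$.*

1. *If no $g^\sigma_{t,b}$ with $t\ne s$ vanishes at $\bar u$, then $\sigma$ has sequence $e$ in a neighbourhood of $\bar u$.*
2. *If $g^\sigma_{t,b}(\bar u)=0$ with $t\ne s$, let $\sigma'$ be obtained by switching $t$ to $b$. Then $\sigma'$ has sequence $e$ immediately on the other side, and $W^{\sigma'}(\bar u)=W^\sigma(\bar u)$.*

*Proof.* The first part follows from continuity. For the second, let $a=\sigma(t)$. The vector $W^\sigma(\bar u)$ satisfies the evaluation equations of $\sigma'$, so the two value functions agree at $\bar u$. Each pair used by neither policy therefore has $g^\sigma=g^{\sigma'}$ at $\bar u$. By genericity this number is nonzero, so near $\bar u$ the pair improves both policies or neither.

For every $u$, the difference $W^{\sigma'}(u)(t)-W^\sigma(u)(t)$ equals $g^\sigma_{t,b}(u)$ times the expected discounted number of visits from $t$ to $t$ under $\sigma'$, which is at least 1. Exchanging the two policies shows that $g^\sigma_{t,b}$ and $g^{\sigma'}_{t,a}$ have opposite signs. Now $g^\sigma_{t,b}$ changes sign at $\bar u$. Hence $b$ improves $\sigma$ on the first side exactly when $a$ improves $\sigma'$ on the other, and the counts agree. □

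In the second case we call $\bar u$ a *breakpoint* of $e$. By Lemma 4, the value functions of the policies with sequence $e$ join into a continuous, piecewise affine curve $W_e(u)$.

For each action $a$ at $s$, the function $Q_{W_e(u)}(s,a)-u$ has slope at most $\gamma-1<0$. It therefore has one root, which we call the *station* of $a$. By genericity, the stations are distinct and none is a breakpoint. Write them as $u_0>u_1>\dots>u_{k_s-1}$.

**Lemma 5.** *Let $u_i$ be the station of $a$, and let $\sigma$ have sequence $e$ at $u_i$. In the original MDP, the policy that extends $\sigma$ by taking $a$ at $s$ has count $i$ at $s$ and counts $e$ elsewhere.*

*Proof.* The vector $W_e(u_i)$ satisfies the evaluation equations of this policy, so it is the value function. The counts away from $s$ are therefore $e$. An action at $s$ is improving exactly when its station exceeds $u_i$, and there are $i$ such actions. □

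We can now define $\mathrm{Slide}(\pi,s,i)$. Start at $u=V^\pi(s)$, which is the station numbered $D(\pi)_s$, and move $u$ towards $u_i$. At each breakpoint, make the switch given by Lemma 4. On reaching $u_i$, return the policy of Lemma 5.

The next breakpoint, and the stations that precede it, are found from the roots of the functions $g^\sigma_{t,a}$ for the current $\sigma$. A slide that crosses $X$ breakpoints thus takes $X+1$ iterations. We bound the number of breakpoints on all the curves together.

**Lemma 6.** *For each $s$, the average over $e$ of the number of breakpoints of $e$ is at most $\sum_{t\ne s}(k_t-1)$.*

*Proof.* To a breakpoint $\bar u$ of $e$, assign the triple $(\sigma,t,b)$ such that $\sigma$ has sequence $e$ just below $\bar u$ and $g^\sigma_{t,b}(\bar u)=0$. The triple determines $\bar u$, because a nonzero affine function has at most one root. It then determines $e$. The assignment is therefore injective. Each $\sigma$ occurs in $\sum_{t\ne s}(k_t-1)$ possible triples, and there are as many policies $\sigma$ as sequences $e$. □

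Our first algorithm, $\mathrm{Invert}(d)$, picks a policy $\pi$ uniformly at random. For $s=1,\dots,n$, it replaces $\pi$ by $\mathrm{Slide}(\pi,s,d_s)$.

**Theorem 7.** *For every MDP, $\mathrm{Invert}(d)$ finds $D^{-1}(d)$. If $d$ is uniformly random, its expected number of iterations is at most*
$$n+\tfrac12(k-1)n(n-1)\le\tfrac12kn^2.$$

*Proof.* Correctness follows from Lemma 5. By Lemma 1, the sequence $d'$ of the initial policy is uniform, and it is independent of $d$. The $s$-th slide follows the curve of
$$e=(d_1,\dots,d_{s-1},d'_{s+1},\dots,d'_n)$$
from station $d'_s$ to station $d_s$. Here $e$, $d'_s$ and $d_s$ are independent and uniform.

A breakpoint with a fraction $p$ of the stations below it is crossed with probability $2p(1-p)\le\frac12$. By Lemma 6, the slide takes at most $1+\frac12(k-1)(n-1)$ iterations in expectation. □

Each iteration solves linear systems formed from the input, so the numbers computed have polynomial length. The expected running time is thus strongly polynomial.

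### 4.2 Jumping

To reduce the dependence on $k$, we replace a long slide by a short one in a random sub-MDP. Given $\eta\in(0,1)$, put
$$\theta=\frac{\eta^2}{8n},\qquad \Lambda=\ln\frac{8nk^n}{\eta},\qquad j=\left\lceil\frac{24\Lambda}{\theta\eta}\right\rceil .$$

For an integer $\Delta$ with $|\Delta|\ge j$, the operation $\mathrm{Jump}(\pi,s,\Delta)$ forms a sub-MDP $B$. It keeps the actions of $\pi$, and keeps each other state-action pair independently with probability $\rho=j/|\Delta|$. It then slides within $B$ to change the count at $s$ by $\rho\Delta=\pm j$. It *fails* if the new count is out of range in $B$, or as soon as it has crossed more than $nj/\eta$ breakpoints. Let $\mathbf 1_s$ denote the $s$-th unit vector.

**Lemma 8.** *Fix $s$ and $\Delta$.*

1. *For every policy $\pi'$, we have $\sum_\pi\Pr[\mathrm{Jump}(\pi,s,\Delta)=\pi']\le1$.*
2. *Let $\pi$ be uniformly random. Outside an event of probability $2\eta$, the following holds. If $\eta|\Delta|\le D(\pi)_s+\Delta\le k-1-\eta|\Delta|$, then the jump succeeds and its result $\pi'$ satisfies*
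$$\|D(\pi')-D(\pi)-\Delta\mathbf 1_s\|_\infty\le\eta|\Delta|.$$

*Proof.* The probability of drawing $B$ is $\rho^{|B|-n}(1-\rho)^{nk-|B|}$ from every policy that $B$ contains. For fixed $B$, at most one policy slides to $\pi'$, by Lemma 1. The sum in part 1 is therefore at most the sum of these probabilities over all $B$ containing $\pi'$, which is 1.

For part 2, the same formula shows that $\pi$ is uniform among the policies of $B$, given $B$. Let $B$ have $k_t$ actions at state $t$. Let $X$ be the number of breakpoints on the complete slide, with $X=0$ if the new count is out of range. Given $B$ and the curve, each breakpoint is crossed with probability at most $j/k_s$. The variables $k_t-1$ are independent and binomial, and $\mathbb E[1/k_s]\le1/(\rho k)$. Lemma 6 gives
$$\mathbb E X\le\frac{j(n-1)\rho(k-1)}{\rho k}\le nj.$$
So $X\le nj/\eta$, except with probability $\eta$.

Next fix $\pi$. For every policy $\pi'$ and state $t$, consider the sets
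$$Z^+=T^{\pi'}(t)\setminus T^\pi(t),\qquad Z^-=T^\pi(t)\setminus T^{\pi'}(t).$$
Consider also $T^\pi(s)$ and $A\setminus(T^\pi(s)\cup\{\pi(s)\})$. There are at most $4nk^n$ sets in all. For each such set $Z$, the number $\hat Z$ of its actions kept in $B$ is within 1 of a binomial variable with mean $\rho|Z|$. Bernstein's inequality and a union bound show that, except with probability $\eta$, all the sets satisfy
$$\big|\hat Z-\rho|Z|\big|\le\sqrt{2\rho|Z|\Lambda}+\tfrac23\Lambda+1\le\theta\rho|Z|+3\Lambda/\theta. \tag{1}$$
Since $\theta\le\frac12$, this implies
$$\big|\hat Z-\rho|Z|\big|\le2\theta\hat Z+6\Lambda/\theta. \tag{2}$$

Suppose that $X\le nj/\eta$, that (1) holds, and that $D(\pi)_s+\Delta$ lies in the stated range. If $\Delta<0$, then $|T^\pi(s)|\ge(1+\eta)|\Delta|$. By (1), $B$ keeps at least $(1-\theta)(1+\eta)j-\eta j/8\ge j$ of these actions, so the new count is in range. If $\Delta>0$, the same argument applies to $A\setminus(T^\pi(s)\cup\{\pi(s)\})$. Thus the jump succeeds.

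Let $\pi'$ be its result. Each breakpoint changes the set of improving actions in $B$ by at most two elements, and the set at $s$ changes by exactly $j$ elements in total. At every state $t$, therefore,
$$\hat Z^++\hat Z^-\le2nj/\eta,\qquad \hat Z^+-\hat Z^-=\rho\Delta\mathbf 1_s(t).$$
Since $D(\pi')_t-D(\pi)_t=|Z^+|-|Z^-|$, inequality (2) gives
$$\rho\,\big|D(\pi')_t-D(\pi)_t-\Delta\mathbf 1_s(t)\big|\le4\theta nj/\eta+12\Lambda/\theta\le\eta j.$$
Dividing by $\rho$ completes the proof. □

Part 2 controls a jump only from a uniformly random policy. Part 1 will ensure that a series of jumps does not concentrate on the exceptional policies.

**Theorem 9.** *For each $\delta\in(0,1)$, there is a randomised algorithm that takes $\mathrm{poly}(n,\log k,1/\delta)$ iterations and, for every MDP, finds $D^{-1}(d)$ with probability at least $1-\delta$ when $d$ is uniformly random.*

*Proof.* We first reduce to the case in which $k$ is a power of 2. Let $k'$ be the least power of 2 that is at least $nk$, and let $r=\lfloor k'/k\rfloor\ge n$. Make $r$ copies of every action, and add $k'-rk$ actions whose rewards are low enough that they rank last. Replace $d_s$ by $rd_s$ plus a uniform element of $\{0,\dots,r-1\}$. The fixed point $V_d$ is unchanged. The new sequence has density at most $(1+1/n)^n<3$ with respect to the uniform distribution, so it suffices to divide $\delta$ by 3. We apply Lemma 3 after this step.

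Now let $k$ be a power of 2, and set $\eta=\delta/(16n^2\log_2k)$. Start from a uniformly random policy $\pi$. We maintain a dyadic box that contains both $d$ and $D(\pi)$, initially the whole grid. For $\ell=k/2,k/4,\dots$, as long as $\ell\ge j$, perform the following *stage* for each $s=1,\dots,n$.

- Halve side $s$ of the box, from length $2\ell$ to length $\ell$, keeping the half that contains $d_s$.
- If $D(\pi)_s$ lies in the other half, replace $\pi$ by $\mathrm{Jump}(\pi,s,\pm\ell)$, with the sign pointing to the kept half.
- Abort if the jump fails or $D(\pi)$ lies outside the new box.

There are at most $n\log_2k$ stages, each of $O(nj/\eta)$ iterations. We claim that at the start, and after every stage,
$$\Pr[\text{no abort so far, and the current policy is }\pi']\le k^{-n}\quad\text{for every }\pi'. \tag{3}$$
This holds initially. Each stage reads a new binary digit of $d$, so it calls for a jump with probability $\frac12$, independently of the past. Runs that do not jump contribute at most $k^{-n}/2$. A jump that ends at $\pi'$ without aborting has its sign determined by $D(\pi')$. By part 1 of Lemma 8, such jumps also contribute at most $k^{-n}/2$. This proves (3).

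By (3), we may bound the probability that a stage aborts by taking $\pi$ to be uniform. Except with probability $4n\eta$, every entry of $D(\pi)$ is at least $\eta\ell$ from both ends of its dyadic interval of length $\ell$. In that case, an error of at most $\eta\ell$ leaves the result in the new box. Applying part 2 of Lemma 8 to both signs, the stage aborts with probability at most $4n\eta+4\eta\le8n\eta$. The total probability of an abort is at most $\delta/2$.

The final box has all sides of some length $\ell_0<2j$. Finish with the $n$ slides of $\mathrm{Invert}$. By (3), the joint law of $D(\pi)$ and $d$ on runs that have not aborted is bounded above by the law of two independent uniform points in a uniformly random such box. Under the latter law, each slide follows a uniformly random curve, independent of its two end stations. It crosses any given breakpoint with probability at most $\ell_0/k$.

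By Lemma 6, the slides take at most $2n^2j$ iterations in expectation. Stopping them after $4n^2j/\delta$ iterations adds at most $\delta/2$ to the failure probability. □

## 5 Games with Random Owners

Fix an MDP, and give each state $s$ independently to Max with probability $(1+\beta_s)/2$, and otherwise to Min. We call $\beta_s$ the *bias* of $s$.

**Corollary 10.** *For every 2-action MDP, if all biases are zero, the resulting game can be solved in at most $n(n+1)/2$ expected iterations. For arbitrary biases, it is solved within $n^2\delta^{-2}\exp(\sum_s\beta_s^2)$ iterations with probability at least $1-\delta$.*

*Proof.* With zero biases, the owners form a uniform sequence in $\{0,1\}^n$, and Theorem 7 applies. In general, the density of the owners with respect to the uniform distribution has second moment $\prod_s(1+\beta_s^2)\le\exp(\sum_s\beta_s^2)$. Under the uniform distribution, more than $I$ iterations are needed with probability at most $n^2/I$. By the Cauchy–Schwarz inequality, the probability under the biased distribution is at most $(n^2\exp(\sum_s\beta_s^2)/I)^{1/2}$. □

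The bound is polynomial whenever all biases are $O(\sqrt{(\log n)/n})$ in absolute value.

The standard reductions of parity, mean-payoff and simple stochastic games to discounted games only choose rewards and a discount factor, and these choices do not depend on the owners [Jurdziński, 1998; Zwick and Paterson, 1996; Condon, 1992]. The corollary therefore covers all these games on graphs of out-degree at most two. A chance vertex is a state whose two actions coincide.

## 6 Lower Bounds

We now show, by reduction from arbitrary 2-action games, that Corollary 10 cannot be extended much further unless all such games are easy. The plan is to build a reliable Max state out of states with random owners.

A *network* has two sinks, with values 0 and 1. Every other node has an owner and one or more actions. Each action is a convex combination of nodes, read as a transition distribution. The value of a node is the largest or smallest value of its actions, according to its owner. We require that every policy reach a sink with probability 1. The equations then have a unique solution, which lies in $[0,1]$ and is the max-min probability of reaching sink 1 [Shapley, 1953; Condon, 1992].

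**Definition 11.** *A $b$-selector is a piece of a network with two input nodes $x,y$, an output node, and a bias for each of its own nodes, with the following properties.*

1. *Under every policy, play leaves it for an input or a sink with probability 1.*
2. *With probability at least $1-2^{-b}$, its owners are such that the output is within $2^{-b}$ of $\max(x,y)$ for all input values $x,y\in[0,1]$.*

Exchanging the sinks and negating the biases gives a selector for the minimum.

**Lemma 12.** *Let $G$ be a 2-action game with $N$ states and rational data. There is a $b$, polynomial in the size of $G$, with the following property. Given a $b$-selector with $m$ nodes, we can construct in polynomial time an MDP with $N(m+2)+2$ states whose game value, with probability at least $3/4$ over the owners, determines the value of $G$ in polynomial time. The MDP needs no more actions per state, and no larger biases, than the selector.*

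*Proof.* Shift and scale the rewards of $G$ into $[0,1-\gamma]$. For each state $s$, take a selector for the maximum or minimum, according to the owner of $s$ in $G$. Call its output $o_s$ and its inputs $q_{s,0},q_{s,1}$.

The node $q_{s,a}$ has a single action. It moves to $o_{s'}$ with probability $\gamma P(s,a,s')$, to sink 1 with probability $R(s,a)$, and otherwise to sink 0. Every policy thus reaches a sink, and $q_{s,a}=Q_o(s,a)$.

With probability at least $1-N2^{-b}$, all the selectors are accurate. The vector $o$ then satisfies the equations of $G$ up to $2^{-b}$. By contraction, it is within $2^{-b}/(1-\gamma)$ of the value of $G$.

To obtain an MDP, let the network have $n$ nodes and least positive transition probability $p$. Under any policy, the expected time to reach a sink is at most $np^{-n}$. Use the discount factor $\gamma'=1-2^{-b}p^n/n$. Make the sinks absorbing, with reward $1-\gamma'$ per step at sink 1 and no other rewards. This changes the value of every policy, and hence of the game, by at most $2^{-b}$. Duplicate actions where needed, and give bias zero to the nodes outside the selectors.

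By Cramer's rule, the values of $G$ are rationals of polynomial length. For a large enough polynomial $b$, they can be recovered from these approximations by continued fractions, and $N2^{-b}\le1/4$. □

### 6.1 Biased Coins

Both of our selectors amplify a small amount of control over a random walk, an effect studied by Azar *et al.* [1996].

**Lemma 13.** *If $0<\beta\le1$ and $\beta^2L\ge8(b+\ln L)$, there is a 2-action $b$-selector with $2L-1$ nodes, each of bias $\beta$.*

*Proof.* Take a path $z_{-L},\dots,z_L$ with $z_{-L}=x$, $z_L=y$ and output $z_0$. Each interior node $z_i$ has the actions
$$\tfrac23z_{i-1}+\tfrac13z_{i+1}\qquad\text{and}\qquad\tfrac13z_{i-1}+\tfrac23z_{i+1}.$$
Every policy reaches an end of the path.

There are $L$ windows of $L$ consecutive interior nodes. By Hoeffding's inequality, Max owns at least $\beta L/2$ more nodes than Min in every window, except with probability $L\exp(-\beta^2L/8)\le2^{-b}$. Assume this holds and, by symmetry, that $y\ge x$.

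Each interior value is a strict convex combination of its neighbours. The increments $\xi_i=z_{i+1}-z_i$ therefore share a sign, and so are nonnegative. It follows that $\xi_i=\xi_{i-1}/2$ if Max owns $z_i$, and $\xi_i=2\xi_{i-1}$ otherwise. Hence $\xi_i\le2^{-\beta L/2}\xi_{i-L}$ for $0\le i<L$. Summing over these $i$ gives
$$0\le y-z_0\le2^{-\beta L/2}(z_0-x)\le2^{-b}.\qquad\square$$

### 6.2 Three Actions

With fair coins neither player is favoured, so the preference for the maximum must come from a sink. We use the third action to shrink the influence of sink 1 until it is proportional to $|x-y|$.

**Lemma 14.** *For every integer $b\ge1$, a 3-action $b$-selector with zero biases can be constructed in time $\mathrm{poly}(b)$.*

*Proof.* Set
$$J=100b,\qquad\lambda=\frac1{4J},\qquad L=\frac b\lambda,\qquad K=\left\lceil2\lambda^{-2}(b+\ln(4JL))\right\rceil .$$

We first build a *cell* with inputs $x,y$. Let $a_0$ be sink 1. For $i=1,\dots,J$, the node $a_i$ has a single action, the average of a layer of $K$ new nodes. Each node of this layer has the three actions
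$$(1-\lambda)a_{i-1}+\lambda x,\qquad(1-\lambda)a_{i-1}+\lambda y,\qquad\tfrac12(x+y).$$
The output of the cell is $a_J$. Let $\phi_i$ be the fraction of layer $i$ owned by Max, and call the layer *balanced* if $|2\phi_i-1|\le\lambda$. Write $\mu=(x+y)/2$ and $h=\lambda|x-y|/2$. We claim that if all layers are balanced, then for all $x,y\in[0,1]$,
$$\mu+h/2\le a_J\le\mu+2h+(2/3)^J. \tag{4}$$

Put $\alpha_i=a_i-\mu$ and $w=(1-\lambda)\alpha_{i-1}$. Relative to $\mu$, the three actions have values $w+h$, $w-h$ and $0$. Thus
$$\alpha_i=\phi_i\max(w+h,0)+(1-\phi_i)\min(w-h,0).$$
The right side is nondecreasing in $w$, and equals $w+(2\phi_i-1)h$ when $0\le w\le h$.

We have $\alpha_0=1-\mu\ge h$. If $\alpha_{i-1}\ge(1-2(i-1)\lambda)h$, then $w\ge(1-(2i-1)\lambda)h$, and so $\alpha_i\ge(1-2i\lambda)h$. By induction, every $\alpha_i$ is at least $h/2$. In particular $w\ge0$ throughout, so $\alpha_i\le\phi_i(w+h)\le\frac23(\alpha_{i-1}+h)$. Iterating gives $\alpha_J\le(2/3)^J+2h$, which proves (4).

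Now take a path $z_{-L},\dots,z_L$ whose ends are the inputs $x,y$ of the selector, with output $z_0$. Each interior $z_i$ is the output of its own cell, whose inputs are $z_{i-1}$ and $z_{i+1}$. Under any policy, play from $z_i$ reaches $z_{i+1}$ or sink 1 with positive probability. Hence play leaves the selector with probability 1.

There are fewer than $2JL$ layers. By Hoeffding's inequality, all are balanced except with probability $4JL\exp(-K\lambda^2/2)\le2^{-b}$. Assume that they are.

The lower bound in (4) gives $z_i\ge pz_{i+1}+(1-p)z_{i-1}$ with $p=\frac12+\frac\lambda4$. A walk from 0 that steps right with probability $p$ reaches $-L$ with probability at most $((1-p)/p)^L\le\exp(-\lambda L)\le2^{-b}$. Hence $z_0\ge y-2^{-b}$. By symmetry, $z_0\ge x-2^{-b}$.

The upper bound in (4) gives
$$z_i\le p_iz_{i+1}+(1-p_i)z_{i-1}+(2/3)^J$$
for suitable $p_i\in\{\frac12-\lambda,\frac12+\lambda\}$. Hence $z_0\le\max(x,y)+(2/3)^J\tau$, where $\tau$ is the expected exit time from 0 of the walk with these probabilities.

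To bound $\tau$, make $-L$ reflecting, and let $\tau_i$ be the expected time to go from $i$ to $i+1$. Then $\tau_{-L}=1$ and
$$\tau_i=\frac1{p_i}+\frac{1-p_i}{p_i}\tau_{i-1}\le4+\exp(5\lambda)\tau_{i-1}.$$
So $\tau_i\le8L\exp(10b)$ for all $i<L$, and $\tau\le8L^2\exp(10b)$. Since $L=400b^2$ and $(2/3)^J\le\exp(-40b)$, we get $(2/3)^J\tau\le2^{-b}$. □

**Theorem 15.** *Fix $c\in(0,\frac12)$. Suppose that a polynomial-time randomised algorithm solves, with probability at least $\frac12$ over the owners and its own choices, the game on either*

1. *every 3-action MDP with all biases zero, or*
2. *every $n$-state, 2-action MDP with any biases satisfying $|\beta_s|\le n^{-1/2+c}$.*

*Then every 2-action stochastic game, and hence every simple stochastic game, can be solved in expected polynomial time.*

*Proof.* Given a game $G$ with $N$ states, take $b$ from Lemma 12. In case 1, use the selector of Lemma 14.

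In case 2, use Lemma 13, so that $n=N(2L+1)+2\le5NL$, and take $\beta=1/\lceil n^{1/2-c}\rceil$. Then $\beta^2L\ge L^{2c}/(20N)$. This exceeds $8(b+\ln L)$ for some $L$ polynomial in $N$ and $b$.

In either case, draw the owners and run the assumed algorithm. With probability at least $\frac14$, Lemma 12 recovers the value of $G$. We check the answer against the equations of $G$ and repeat if it is wrong. □

## 7 Conclusion

The bijection between policies and improvement sequences can be inverted efficiently at almost every sequence, in every MDP. The result depends closely on the uniform distribution. With three actions, inversion takes expected strongly polynomial time for a random sequence in $\{0,1,2\}^n$, but is as hard as solving arbitrary stochastic games for a random sequence in $\{0,2\}^n$. With two actions, Corollary 10 and Theorem 15 place the change at a bias of $n^{-1/2+o(1)}$.

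Our upper bounds are averages, and say nothing about a particular sequence such as the one belonging to the optimal policy. Two natural cases also remain open. The first is that of 2-action games in which all states have the same constant bias, since our reduction uses biases of both signs. The second is that of deterministic games with fair coins and three or more actions, since our selectors use random transitions.

## References

[Adler *et al.*, 1987] I. Adler, R. M. Karp, and R. Shamir. A simplex variant solving an $m\times d$ linear program in $O(\min(m^2,d^2))$ expected number of pivot steps. *Journal of Complexity*, 3(4), 1987.

[Allamigeon *et al.*, 2014] X. Allamigeon, P. Benchimol, and S. Gaubert. The tropical shadow-vertex algorithm solves mean payoff games in polynomial time on average. In *Proc. ICALP*, 2014.

[Azar *et al.*, 1996] Y. Azar, A. Z. Broder, A. R. Karlin, N. Linial, and S. Phillips. Biased random walks. *Combinatorica*, 16(1), 1996.

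[Bahmani *et al.*, 2026] S. Bahmani, R. Ibsen-Jensen, S. Paul, S. Schewe, F. Slivovsky, Q. Tang, D. Wojtczak, and S. Zhu. The complexity of games with randomised control. arXiv:2601.07775, 2026.

[Clarkson, 1995] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42(2), 1995.

[Condon, 1992] A. Condon. The complexity of stochastic games. *Information and Computation*, 96(2), 1992.

[Fearnley *et al.*, 2010] J. Fearnley, M. Jurdziński, and R. Savani. Linear complementarity algorithms for infinite games. In *Proc. SOFSEM*, 2010.

[Floyd and Rivest, 1975] R. W. Floyd and R. L. Rivest. Expected time bounds for selection. *Communications of the ACM*, 18(3), 1975.

[Gärtner *et al.*, 2008] B. Gärtner, W. D. Morris, and L. Rüst. Unique sink orientations of grids. *Algorithmica*, 51(2), 2008.

[Haimovich, 1983] M. Haimovich. The simplex algorithm is very good! Technical report, Columbia University, 1983.

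[Hansen and Zwick, 2026] T. D. Hansen and U. Zwick. An improved randomized algorithm for finding sinks of acyclic unique sink orientations of the binary hypercube. arXiv:2610.22546, 2026.

[Howard, 1960] R. A. Howard. *Dynamic Programming and Markov Processes*. MIT Press, 1960.

[Jurdziński, 1998] M. Jurdziński. Deciding the winner in parity games is in UP ∩ co-UP. *Information Processing Letters*, 68(3), 1998.

[Jurdziński and Savani, 2008] M. Jurdziński and R. Savani. A simple P-matrix linear complementarity problem for discounted games. In *Proc. CiE*, 2008.

[Loff and Skomra, 2026] B. Loff and M. Skomra. Smoothed analysis of policy iteration and value iteration for deterministic discounted and mean-payoff games played on any graph. arXiv:2610.22149, 2026.

[Mansour and Singh, 1999] Y. Mansour and S. Singh. On the complexity of policy iteration. In *Proc. UAI*, 1999.

[OpenAI, 2026] OpenAI. Turn-based stochastic mean-payoff games in deterministic quasipolynomial time. Preprint, github.com/openai/math, 2026.

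[Puterman, 1994] M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.

[Shapley, 1953] L. S. Shapley. Stochastic games. *Proceedings of the National Academy of Sciences*, 39(10), 1953.

[Szabó and Welzl, 2001] T. Szabó and E. Welzl. Unique sink orientations of cubes. In *Proc. FOCS*, 2001.

[Taraviya and Kalyanakrishnan, 2019] M. Taraviya and S. Kalyanakrishnan. A tighter analysis of randomised policy iteration. In *Proc. UAI*, 2019.

[Todd, 1986] M. J. Todd. Polynomial expected behavior of a pivoting algorithm for linear complementarity and linear programming problems. *Mathematical Programming*, 35(2), 1986.

[Zwick and Paterson, 1996] U. Zwick and M. Paterson. The complexity of mean payoff games on graphs. *Theoretical Computer Science*, 158, 1996.
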